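# Near-Symmetry and the Global Solution of Nonlinear Variational Inequalities by Successive Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hammond and Magnanti showed that a sequence of convex programs solves a nonlinear variational inequality locally when the Jacobian at the solution is nearly symmetric. Their measure of asymmetry, $\rho$, equals $1/2$ for symmetric matrices. We ask what a bound on $\rho$ at every point of a compact convex domain yields globally. We treat the map as known and count optimization problems solved over the feasible set.

For every finite $\rho$, a contracting ellipsoid algorithm with memory attains relative gap $\varepsilon$ after a number of convex programs that depends only on $\rho$ and $\varepsilon$. For polynomial maps it converges linearly, at a rate that depends only on $\rho$ and the degree. Neither bound is explicit.

For general maps, no linear rate depending only on $\rho>1/2$ is possible. In sufficiently high dimension, every method needs at least $(400\varepsilon)^{-(\rho-1/2)}/2048$ subproblems in the worst case, even if it is randomized and its subproblems are nonconvex.

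**Keywords:** variational inequalities, asymmetric maps, oracle complexity, Ramsey's theorem

## 1. Introduction

Given a convex set $C\subseteq R^n$ and a map $f$, the variational inequality problem VI$(f,C)$ asks for a point $x^*\in C$ with

$$(x-x^*)^Tf(x^*)\ge 0\quad\text{for every }x\in C. \tag{1}$$

If $f$ is monotone and has a symmetric Jacobian, then (1) is a single convex program. Many algorithms for the asymmetric problem therefore solve a sequence of optimization problems over $C$. Examples include projection and diagonalization methods (Ahn and Hogan [1982], Pang and Chan [1982]) and the general scheme of Dafermos [1983].

Hammond and Magnanti [1987] proposed that the convergence of such methods is governed by the degree of asymmetry of $f$. Their contracting ellipsoid method minimizes $(x-x^k)^Tf(x)$ over $C$, after linearizing $f$ if it is nonlinear. They proved that it contracts when

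$$\rho=\|S^{-1}M^T\|_S<1,\qquad M=\nabla f(x^*),\quad S=M+M^T. \tag{2}$$

The number $\rho$ is unchanged by linear changes of variables, and it does not involve the conditioning of $S$. For nonlinear maps, however, their theorem is local.

The global results known to us use other quantities. Dafermos' condition compares derivatives at different points. The extragradient and mirror-prox methods (Korpelevich [1977], Nemirovski [2004]) use a Lipschitz constant in a fixed norm, and methods based on linear subproblems (Juditsky and Nemirovski [2016]) also rely on a fixed geometry. Lee, Ryu and Yun [2026] exploit near-symmetry through a given splitting of $f$ into a gradient and a monotone remainder, but their rate depends on Lipschitz and strong monotonicity constants. Díaz Millán [2026] builds a projection-free method on an oracle for the contracting ellipsoid subproblem.

In this paper we ask whether the degree of asymmetry alone controls the number of subproblems. We assume that $f$ is continuously differentiable and that its Jacobian has asymmetry at most $\rho$ throughout a known compact convex set containing $C$. In the model of Section 2 we prove three results.

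1. For every finite $\rho$, the number of convex subproblems needed for relative gap $\varepsilon$ is bounded by a function of $\rho$ and $\varepsilon$ alone (Theorem 1).
2. If $f$ is a polynomial of degree at most $d$, the same algorithm converges linearly, at a rate depending only on $\rho$ and $d$ (Theorem 2).
3. For every $\rho>1/2$, every method needs at least $(400\varepsilon)^{-(\rho-1/2)}/2048$ subproblems on some smooth problem (Theorem 3). The dimension of this problem depends on $\rho$ and $\varepsilon$.

For comparison, when $f$ is affine and positive definite, the classical projection method in the $S$ norm needs $O(\rho^2\log(2\rho/\varepsilon))$ subproblems. Nonlinearity therefore has an exponential cost, both in $\log(1/\varepsilon)$ and in $\rho$.

The bounds in Theorems 1 and 2 come from Ramsey's theorem and compactness, and they are not explicit. They count subproblems, and say nothing about the work of forming or solving them.

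## 2. Near-Symmetric Maps and Optimization Subproblems

For $\rho\ge 1/2$, let $\mathcal M_\rho$ be the set of square matrices $M$ satisfying

$$|u^TMv|\le\rho\,(u^TMu+v^TMv)\quad\text{for all }u,v. \tag{3}$$

If $M$ is positive definite, the least such $\rho$ is $\|S^{-1/2}MS^{-1/2}\|_2=\|S^{-1}M^T\|_S$, the number in (2). It equals $1/2$ exactly when $M$ is symmetric. The following facts are immediate from (3).

- In each dimension, $\mathcal M_\rho$ is a closed convex cone of positive semidefinite matrices.
- If $M\in\mathcal M_\rho$, then $E^TME\in\mathcal M_\rho$ for every conformable $E$.
- If $M\in\mathcal M_\rho$ and $v^TMv=0$, then $Mv=0$. In particular, $\mathcal M_\rho$ contains no nonzero skew-symmetric matrix.

Let $\Omega\subset R^n$ be compact and convex, and let $f$ be continuously differentiable on a neighborhood of $\Omega$. We call $f$ **$\rho$-near-symmetric** if $\nabla f(x)\in\mathcal M_\rho$ for every $x\in\Omega$. Such a map is monotone on $\Omega$.

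The feasible set $C$ is a nonempty closed convex subset of $\Omega$. We measure the error of $x\in C$ by the gap $G(x)$, relative to the variation $B$ of the map:

$$G(x)=\max_{y\in C}\,(x-y)^Tf(y),\qquad B=\max_{x,y,z\in\Omega}\,(y-z)^Tf(x). \tag{4}$$

We have $0\le G(x)\le B$, and $G(x)=0$ exactly when $x$ solves (1). Both quantities are invariant under affine changes of variables.

A *method* knows $f$ and $\Omega$ and may compute freely, but it learns about $C$ only through *subproblems*. In a subproblem it names a lower semicontinuous function $\varphi:\Omega\to R\cup\{+\infty\}$. It receives a minimizer $x$ of $\varphi$ over $C$, together with a *certificate*: a closed convex set $C'$, with $C\subseteq C'\subseteq\Omega$, over which $x$ still minimizes $\varphi$. The certificate plays the role of the optimal multipliers. A method must work whichever valid answers it receives.

This model includes linear subproblems, projections in adaptively chosen metrics, the subproblems of Dafermos' scheme, and the nonconvex contracting ellipsoid subproblem.

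## 3. A Contracting Ellipsoid Algorithm with Memory

### 3.1 The Algorithm and Its Interpretation

For every $x^i\in C$, the solutions of (1) lie in the set $\{x:(x-x^i)^Tf(x)\le0\}$. This set is an ellipsoid when $f$ is affine and positive definite. The contracting ellipsoid method moves to the feasible point lying deepest in the latest of these sets. We move to the point lying deepest in all of them, after convexifying.

Define the compact convex set

$$Z=\operatorname{conv}\{(u,\ f(u),\ u^Tf(u)) : u\in\Omega\}\subset R^{2n+1}.$$

This lifting is familiar from convex representations of monotone maps (Fitzpatrick [1988], Burachik and Svaiter [2002]).

**Contracting Ellipsoid Algorithm with Memory**

**Step 0:** Use one subproblem to find $x^0\in C$. Set $k=0$.

**Step 1:** Let $x^{k+1}$ minimize over $C$ the convex, lower semicontinuous function

$$\varphi_k(x)=\min\Big\{\max_{0\le i\le k}\,(s-v^Tx^i)\ :\ (x,v,s)\in Z\Big\}.$$

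Let $C'$ be its certificate, and set $a_k=-\varphi_k(x^{k+1})$.

**Step 2:** Choose $y^k\in\operatorname{conv}\{x^0,\dots,x^k\}$ so that $v^Ty^k-s\le a_k$ for every $(x,v,s)\in Z$ with $x\in C'$. Report $y^k$, and return to Step 1 with $k=k+1$.

The point $y^k$ exists by the minimax theorem for biaffine functions on compact convex sets. When $f$ is monotone and affine, $\varphi_k(x)=\max_i(x-x^i)^Tf(x)$, so the first iteration is the step of Hammond and Magnanti.

Taking $(x,v,s)=(u,f(u),u^Tf(u))$ with $u\in C$ in Step 2 bounds $G(y^k)$ by $a_k$. Since also $\varphi_{k+1}\ge\varphi_k\ge -B$, we have

$$0\le G(y^k)\le a_k\le a_{k-1}\le\dots\le a_0\le B. \tag{5}$$

For $j\ge1$, let $(x^j,v,s)\in Z$ attain $\varphi_{j-1}(x^j)$. This triple is a convex combination, with weights $\theta_i$, of points $(u_i,f(u_i),u_i^Tf(u_i))$. Define the affine function

$$\ell_j(p)=v^Tp-s=\sum_i\theta_i\,(p-u_i)^Tf(u_i),\qquad\text{where }\sum_i\theta_iu_i=x^j. \tag{6}$$

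The definition of $a_{j-1}$, the definition of $B$, and monotonicity give

$$\ell_j(x^i)\ge a_{j-1}\ \text{ for } i<j,\qquad -B\le\ell_j(p)\le(p-x^j)^Tf(p)\ \text{ for }p\in\Omega. \tag{7}$$

Thus each iterate improves on all of its predecessors by a definite margin. If $f$ is a gradient, its potential limits how long this can continue. A general near-symmetric map has no potential, and we need a different argument.

### 3.2 Near-Symmetric Maps Have No Long Chains

Let $z_1,\dots,z_N\in\Omega$ have convex hull $H$, and let $a,b>0$. We call the sequence an **$(a,b)$-chain** if $|(y-z)^Tf(x)|\le b$ for all $x,y,z\in H$, and there are affine functions $\ell_j$ with

$$\ell_j(z_i)\ge a\ \text{ for } i<j,\qquad -b\le \ell_j(p)\le(p-z_j)^Tf(p)\ \text{ for }p\in H.$$

We will show that the length of a chain is bounded in terms of $\rho$ and $a/b$. The idea is that a very long chain contains a subchain on which $f$ is sensitive only to the order of the points. After suitable averaging, such a map is purely skew-symmetric at small scales, which (3) forbids.

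The use of Ramsey's theorem followed by averaging is borrowed from Banach space theory (Brunel and Sucheston [1975]). Since $f$ is nonlinear, we need special averaging weights.

**Lemma 1**

For every integer $L\ge2$ there are an integer $Q$ and a positive sequence $(\pi_i)_{i\ge0}$ of period $Q$, with $\pi_0+\dots+\pi_{Q-1}=1$, that have the following property. For each $k\in\{1,\dots,L\}$, the indices $0\le i<Q$ with $\pi_{ki}\ne k\pi_i$ have total weight at most $1/L$.

**Proof**

Let $J=2L^2$, let $Q$ be the product of $p^J$ over the primes $p\le L$, and let $\pi_i$ be proportional to $\gcd(i,Q)$. Let $e_p(i)$ be the exponent of $p$ in $\gcd(i,Q)$.

By the Chinese remainder theorem, the probability under $\pi$ that $e_p=e$ is proportional to $1-1/p$ for $0\le e<J$, and to $1$ for $e=J$. Each value therefore has probability at most $2/J$.

Write $k=\prod_p p^{\nu_p}$. Then $\gcd(ki,Q)=k\gcd(i,Q)$ unless $e_p(i)>J-\nu_p$ for some $p$. This exception has probability at most $(2/J)\sum_p\nu_p\le 2L/J=1/L$. ∎

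We use Ramsey's theorem (Ramsey [1930]) in the following form. Given $k$, $h$ and a finite number of colors, every coloring of the $k$-element subsets of a sufficiently large finite set admits an $h$-element subset all of whose $k$-element subsets have the same color.

**Lemma 2**

For all $\rho\ge1/2$ and $\varepsilon>0$ there is an integer $N_0(\rho,\varepsilon)$ such that, in every dimension, every $(\varepsilon b,b)$-chain of a $\rho$-near-symmetric map has at most $N_0(\rho,\varepsilon)$ points.

**Proof**

Scale the map so that $b=1$, and suppose that arbitrarily long chains exist. For each $L\ge5$, take $Q$ and $\pi$ from Lemma 1, and take a chain long enough for step (i). The map and the dimension may depend on $L$.

*(i) A homogeneous subchain.* For a set $T=\{t_0<\dots<t_{LQ-1}\}$ of indices, define

$$p_{T,l}=\sum_{(l-1)Q\le i<lQ}\pi_i z_{t_i},\qquad p_T=\frac1L\sum_{l=1}^Lp_{T,l},\qquad c_l(T)=(p_{T,l}-p_T)^Tf(p_T).$$

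The vector $c(T)$ lies in $[-1,1]^L$, and its entries sum to zero. Partition $[-1,1]^L$ into cubes of side $1/L$, and color $T$ by the cube containing $c(T)$.

By Ramsey's theorem there is a subchain of $5Q\cdot L!$ points all of whose sets $T$ have the same color. Label its points, in order, as $z(t)$, where $t$ runs over the multiples of $1/L!$ in $[0,5Q)$.

Fix one set $T_0$ in this subchain. Let $\Gamma_L$ be the continuous function on $[0,1]$ with $\Gamma_L(0)=0$ and slope $c_l(T_0)$ on $[(l-1)/L,\,l/L]$. Then $\Gamma_L$ is 1-Lipschitz and $\Gamma_L(1)=0$.

*(ii) Two maps on a simplex.* Let $\Delta$ be the unit simplex in $R^5$, and let $\Delta^\circ$ be its relative interior. For $j=1,\dots,5$ and $\lambda\in\Delta$, put

$$q_j=\sum_{0\le i<Q}\pi_i\,z((j-1)Q+i),\qquad p(\lambda)=\sum_j\lambda_jq_j,\qquad g^L_j(\lambda)=(q_j-p(\lambda))^Tf(p(\lambda)).$$

For $\lambda\in\Delta^\circ$, put

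$$h_j^L(\lambda)=\frac{\Gamma_L(\lambda_1+\dots+\lambda_j)-\Gamma_L(\lambda_1+\dots+\lambda_{j-1})}{\lambda_j}.$$

Both maps have entries in $[-1,1]$, and $\lambda^Tg^L(\lambda)=\lambda^Th^L(\lambda)=0$.

Call $\lambda$ a *grid point* if $\lambda_j=k_j/L$ for positive integers $k_j$. For a grid point, let $T$ consist of the $LQ$ labels $(j-1)Q+i/k_j$, with $1\le j\le5$ and $0\le i<k_jQ$. Then $p_T=\sum_j\lambda_jq_j'$, where

$$q_j'=\frac1{k_j}\sum_{0\le i<k_jQ}\pi_i\,z\big((j-1)Q+i/k_j\big)$$

is the average of $k_j$ consecutive points $p_{T,l}$. Since $T$ and $T_0$ have the same color,

$$|(q_j'-p_T)^Tf(p_T)-h_j^L(\lambda)|\le1/L. \tag{8}$$

For $0\le i<Q$, the point $z((j-1)Q+i)$ has weight $\pi_i$ in $q_j$ and weight $\pi_{k_ji}/k_j$ in $q_j'$. By Lemma 1, these two convex combinations share at least $1-1/L$ of their weight. Hence, for every $x\in H$,

$$|(q_j-q_j')^Tf(x)|\le 1/L,\qquad |(p(\lambda)-p_T)^Tf(x)|\le1/L. \tag{9}$$

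Now let $\lambda'\in\Delta$. By (9),

$$(p(\lambda')-p_T)^Tf(p(\lambda'))\le(\lambda'-\lambda)^Tg^L(\lambda')+1/L.$$

By (8) and (9),

$$(p(\lambda')-p_T)^Tf(p_T)\ge(\lambda'-\lambda)^Th^L(\lambda)-2/L.$$

The monotonicity of $f$ therefore gives

$$(\lambda'-\lambda)^T\big(g^L(\lambda')-h^L(\lambda)\big)\ge-3/L. \tag{10}$$

*(iii) Passing to the limit.* Along a subsequence, $\Gamma_L$ converges uniformly to a 1-Lipschitz function $\Gamma$ with $\Gamma(0)=\Gamma(1)=0$. Then $h^L$ converges, locally uniformly on $\Delta^\circ$, to the continuous map $h$ defined by the same formula with $\Gamma$ in place of $\Gamma_L$.

Fix $\lambda'\in\Delta^\circ$, and let $g$ be a limit point of $g^L(\lambda')$. Approximating by grid points in (10) gives $(\lambda'-\lambda)^T(g-h(\lambda))\ge0$ for every $\lambda\in\Delta^\circ$. Letting $\lambda$ approach $\lambda'$ from each direction shows that all entries of $g-h(\lambda')$ are equal. Both vectors are orthogonal to $\lambda'$, so $g=h(\lambda')$. Thus $g^L\to h$ pointwise and boundedly on $\Delta^\circ$.

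*(iv) The function $\Gamma$ is not zero.* Every point $z_i$ used in $q_5$ comes after all the points used in $q_1,\dots,q_4$. Therefore

$$(p(\lambda)-z_i)^Tf(p(\lambda))\ge\ell_i(p(\lambda))\ge\varepsilon(1-\lambda_5)-\lambda_5.$$

Averaging over these points and passing to the limit gives

$$\Gamma(1-\lambda_5)/\lambda_5=-h_5(\lambda)\ge\varepsilon(1-\lambda_5)-\lambda_5.$$

The right side is positive for small $\lambda_5$.

*(v) The function $\Gamma$ is zero.* Fix $0<\alpha<\omega<1$. For $\alpha<s<t<\omega$, let $\lambda=(\alpha,\ s-\alpha,\ t-s,\ \omega-t,\ 1-\omega)$. The planar map

$$(s,t)\mapsto(g_2^L-g_3^L,\ g_3^L-g_4^L)$$

has Jacobian $E^T\nabla f(p(\lambda))E\in\mathcal M_\rho$, where $E$ has columns $q_2-q_3$ and $q_3-q_4$. In the notation of divided differences, its limit is

$$\Phi(s,t)=\big(\Gamma[\alpha,s]-\Gamma[s,t],\ \ \Gamma[s,t]-\Gamma[t,\omega]\big). \tag{11}$$

Since $\mathcal M_\rho$ is a closed convex cone, the distributional Jacobian of $\Phi$, paired with any nonnegative test function, lies in $\mathcal M_\rho$.

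This holds for all $\alpha$ and $\omega$. Formula (11) is linear in $\Gamma$ and commutes with simultaneous translation of $\alpha,s,t,\omega$. The property therefore persists when we replace $\Gamma$ by a mollification $\tilde\Gamma$, on the subinterval of $(0,1)$ where $\tilde\Gamma$ is defined. For the smooth function $\tilde\Gamma$ it says that

$$\begin{bmatrix}\tilde\Gamma[\alpha,s,s]-\tilde\Gamma[s,s,t]&-\tilde\Gamma[s,t,t]\\ \tilde\Gamma[s,s,t]&\tilde\Gamma[s,t,t]-\tilde\Gamma[t,t,\omega]\end{bmatrix}\in\mathcal M_\rho.$$

As $\alpha,s,t,\omega$ tend to a common point $x$, this matrix tends to the skew-symmetric matrix with off-diagonal entries $\mp\tilde\Gamma''(x)/2$. Hence $\tilde\Gamma''=0$. Every mollification of $\Gamma$ is affine, so $\Gamma$ is affine. Since it vanishes at $0$ and $1$, it is zero. This contradicts (iv). ∎

### 3.3 Problems with General Nonlinear Maps

**Theorem 1**

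Let $f$ be $\rho$-near-symmetric on the compact convex set $\Omega$, and let $C\subseteq\Omega$ be nonempty, closed and convex. For every $\varepsilon>0$, the algorithm satisfies

$$G(y^k)\le\varepsilon B\quad\text{for all }k\ge N_0(\rho,\varepsilon).$$

The number $N_0(\rho,\varepsilon)$ does not depend on $n$, $f$, $\Omega$ or $C$.

**Proof**

If $a_k>\varepsilon B$, then (5) and (7) show that $x^1,\dots,x^{k+1}$ is an $(\varepsilon B,B)$-chain. By Lemma 2, $k+1\le N_0(\rho,\varepsilon)$. The result now follows from (5). ∎

### 3.4 Problems with Polynomial Maps

For polynomial maps, such as the cost maps commonly used in traffic assignment, the variation of $f$ on the remaining iterates shrinks with the gap. This lets us apply Lemma 2 repeatedly. Part (b) of the next lemma is related to the angle-boundedness condition of Brézis and Browder [1975].

**Lemma 3**

There is a constant $K=K(\rho,d)\ge1$ with the following property. Let $F$ be a polynomial map of degree at most $d$ that is $\rho$-near-symmetric on $\Omega$. Suppose that $0\in\Omega$ and $F(0)=0$, and put $e(u)=u^TF(u)\ge0$. Then for all $u,v\in\Omega$:

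(a) $|v^TF(u)|\le K(e(u)+e(v))$;

(b) $(v-u)^TF(u)\le Ke(v)-e(u)/K$;

(c) $e(v)\le Ke(v/2)$.

**Proof**

For (a) and (b), replace $F$ by $E^TF(E\,\cdot)$, where $E$ has columns $u$ and $v$. We may then assume that $u$ and $v$ are the unit vectors of $R^2$ and that $\Omega=\operatorname{conv}\{0,u,v\}$. The admissible maps now form a closed cone in a finite-dimensional space.

Suppose that (a) or (b) fails for arbitrarily large $K$. Normalizing and taking a limit gives a nonzero admissible $F$. In case (a) it satisfies $e(u)=e(v)=0$. In case (b) it satisfies $e(v)=0$ and $(v-u)^TF(u)\ge0$.

If $(x-y)^T(F(x)-F(y))\le0$, then $(x-y)^T\nabla F\,(x-y)$ vanishes on the segment from $x$ to $y$. By (3), so does $\nabla F\,(x-y)$, and hence $F(x)=F(y)$. In both cases it follows that $F$ vanishes at all three vertices of $\Omega$.

For an interior point $p$, monotonicity gives $(p-z)^TF(p)\ge0$ for each vertex $z$. A strictly positive combination of the three vectors $p-z$ is zero, so equality holds for each, and $F(p)=0$. Thus $F=0$, a contradiction.

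For (c), the polynomial $t\mapsto v^TF(tv)$ is nondecreasing on $[0,1]$ and vanishes at $0$. By equivalence of norms, its value at $1$ is at most a constant depending on $d$ times its maximum on $[0,1/2]$. That maximum is $2e(v/2)$. ∎

**Theorem 2**

In the setting of Theorem 1, suppose that $f$ is a polynomial of degree at most $d$. There is an integer $q$, depending only on $\rho$ and $d$, such that

$$G(y^k)\le 2^{-\lfloor k/q\rfloor}B\quad\text{for all }k\ge0.$$

**Proof**

A solution exists because $C$ is compact. Translate it to the origin, and write $c=f(0)$ and $F=f-c$. Then $c^Tx\ge0$ on $C$. Fix $k$ with $a=a_k>0$, and let $y=y^k$. In this proof, the constants in $O(a)$ depend only on $\rho$ and $d$.

Since $y/2\in C$, we have $a\ge G(y)\ge e(y/2)+c^Ty/2$. By Lemma 3(c), $e(y)\le Ka$ and $c^Ty\le2a$.

For $j>k$, use the representation (6) and put $\bar e_j=\sum_i\theta_ie(u_i)$. Because $y$ is a convex combination of earlier iterates, (7) and Lemma 3(b) give

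$$0\le\ell_j(y)\le Ke(y)-\bar e_j/K+c^Ty-c^Tx^j.$$

Hence $\bar e_j=O(a)$ and $0\le c^Tx^j=O(a)$.

If $p=\sum_i\sigma_iv_i$ is any convex combination of points of $\Omega$, then $\sum_i\sigma_i(v_i-p)^TF(p)=0$. Lemma 3(b) therefore gives $e(p)\le K^2\sum_i\sigma_ie(v_i)$. Expanding each $x^j$ by (6), we find that $e(p)=O(a)$ and $0\le c^Tp=O(a)$ on $H=\operatorname{conv}\{x^j:j>k\}$.

By Lemma 3(a), $|(p'-p'')^Tf(p)|=O(a)$ for all $p,p',p''\in H$. Also, for $p\in H$ and $j>k$,

$$\ell_j(p)\ge-K(\bar e_j+e(p))-\bar e_j-c^Tx^j\ge-O(a).$$

Let $K'a$ bound both of these $O(a)$ terms, and set $q=N_0(\rho,1/(2K'))$. If $a_{k+q}>a/2$, then $x^{k+1},\dots,x^{k+q+1}$ is an $(a/2,K'a)$-chain with $q+1$ points, contrary to Lemma 2. Thus $a_{k+q}\le a_k/2$, and (5) completes the proof. ∎

## 4. A Lower Bound for All Methods

In this section we show that the linear rate of Theorem 2 does not extend to all near-symmetric maps, however small the asymmetry.

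**Theorem 3**

Let $\rho>1/2$, let $\beta=1/(\rho-1/2)$, and let $N\ge1$.

(a) There are a polytope $\Omega$ and an analytic $\rho$-near-symmetric map $f$, with positive definite Jacobian on $\Omega$, that have the following property. For every randomized method that solves at most $N$ subproblems, there are a polytope $C\subseteq\Omega$ and a valid rule for answering subproblems such that, with probability at least $1/2$, the output $\hat x$ either lies outside $C$ or satisfies

$$G(\hat x)>\frac{B}{400\,(2048N)^{\beta}}. \tag{12}$$

(b) The same holds, with the right side of (12) divided by $16N$, for a map whose dimension and condition number are at most $c_\rho N^{c_\rho}$. Here $c_\rho$ depends only on $\rho$, and the condition number is the ratio of the Lipschitz constant to the strong monotonicity constant on $\Omega$.

By part (a), attaining relative gap $\varepsilon$ with probability greater than $1/2$ requires at least $(400\varepsilon)^{-(\rho-1/2)}/2048$ subproblems. By part (b), for no $\rho>1/2$ is there a bound that is polylogarithmic in $1/\varepsilon$, the dimension and the condition number.

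As in classical lower bounds (Nemirovski and Yudin [1983]), we hide a sequence of links that must be discovered in order. Two things are particular to our setting. The links must transmit a signal with almost no loss although the map is nearly symmetric. They must also remain hidden from an arbitrary objective function.

### 4.1 A Planar Map

Set

$$r=\frac1{2\rho},\quad D=16N,\quad\tau=\frac1{128D},\quad\Lambda=\tau^{-\beta},\quad\xi=\tau^{1+\beta}.$$

Note that $\beta=2r/(1-r)$. For $X,Y>0$, define

$$F(X,Y)=\Big(\frac{Y}{\tau X}\Big)^{r}\big(-(1-r)Y,\ (1+r)X\big).$$

This is the monotone map associated with the concave-convex function $\tau^{-r}X^{1-r}Y^{1+r}$. With $t=Y/X$,

$$\nabla F=\tau^{-r}\begin{bmatrix}r(1-r)t^{1+r}&-(1-r^2)t^r\\(1-r^2)t^r&r(1+r)t^{r-1}\end{bmatrix}. \tag{13}$$

A diagonal congruence turns (13) into $\left[\begin{smallmatrix}1&-\kappa\\ \kappa&1\end{smallmatrix}\right]$, where $\kappa^2=(1-r^2)/r^2$. Its asymmetry is therefore $\sqrt{1+\kappa^2}/2=\rho$ at every point.

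Let $e_1=(1,\tau)$ and $e_2=(\xi,1)$. On the cone that they generate, $\tau\le t\le1/\xi$, so $1\le(t/\tau)^r\le\Lambda$. The map extends continuously to the closed cone with $F(0)=0$. Direct substitution gives

$$e_1^TF(e_1)=e_2^TF(e_2)=2r\tau,\qquad e_2^TF(e_1)\ge\tfrac12,\qquad e_1^TF(e_2)\ge-\Lambda. \tag{14}$$

Thus one cross term is of order one while both diagonal terms are tiny. Inequality (3) rules this out for a linear map once $\tau$ is small.

Finally, let $s=xe_1+ye_2$ with $0\le x,y\le1$. The inequalities $\tau X\le Y$ and $\xi Y\le X$ give

$$|e_1^TF(s)|\le2\Lambda(y+\tau),\qquad|e_2^TF(s)|\le2\Lambda(x+\tau). \tag{15}$$

### 4.2 The Family of Problems

Set $\eta=1/(4D)$, $R=16\Lambda/\eta$ and $m=\lceil24NDR\rceil$. A *link* is an ordered pair $(g,h)$ of distinct labels from $\{1,\dots,m\}$. A *path* is a sequence $w=(w_1,\dots,w_D)$ of links $w_j=(g_j,h_j)$. We write $w_{<j}$ for its first $j-1$ links.

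For every sequence $\sigma$ of fewer than $D$ links and every label $g$, take a copy of $R^2$, called the *block* $(\sigma,g)$. The map $f$ acts as $F$ on each block.

Let $z(w)$ be the vector that equals $e_1$ in the blocks $(w_{<j},g_j)$, equals $e_2$ in the blocks $(w_{<j},h_j)$, and is zero elsewhere. Let $\Omega$ be the convex hull of all the vectors $z(w)$. We move $\Omega$ into the open orthant, where $f$ is analytic, at the end of the proof.

Write the block $(\sigma,g)$ of a point $p\in\Omega$ as $x_{\sigma,g}e_1+y_{\sigma,g}e_2$. These coordinates are nonnegative, and for every $\sigma$,

$$\sum_gx_{\sigma,g}\le1,\qquad\sum_gy_{\sigma,g}\le1. \tag{16}$$

Given a path $w$, we omit the subscript $w_{<j}$ in expressions that concern level $j$. Define the input and output of link $j$ by

$$I_j(p)=2y_{g_j}+y_{h_j}-8\Lambda x_{h_j},\qquad O_j(p)=y_{h_j}-2y_{g_j},$$

and put $O_0=1$. Let

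$$C^j=\{p\in\Omega:\ I_i(p)\ge O_{i-1}(p)-\eta\ \text{ for }1\le i\le j\},\qquad C=C^D.$$

The polytope $C^j$ depends only on $w_1,\dots,w_j$. It contains $z(w)$, at which every input and output equals one.

**Lemma 4**

We have $B\le10\Lambda$. Moreover, if $p\in C$ and $O_D(p)\le1/4$, then $G(p)\ge1/32$.

**Proof**

For any path $w$ and any $p\in\Omega$, (15) gives

$$|z(w)^Tf(p)|\le2\Lambda\sum_{j=1}^D\big(y_{g_j}(p)+x_{h_j}(p)+2\tau\big). \tag{17}$$

If $p=z(w')$, then $y_{g_j}(p)+x_{h_j}(p)$ vanishes except at the first level where $w$ and $w'$ differ, and there it is at most $2$. By linearity, $\sum_j(y_{g_j}+x_{h_j})\le2$ throughout $\Omega$. Hence (17) is at most $5\Lambda$, and $B\le10\Lambda$.

For the second claim, compare $p$ with $z(w)\in C$. By (14),

$$G(p)\ge(p-z(w))^Tf(z(w))\ge\sum_{j=1}^D\big(\tfrac12y_{g_j}-\Lambda x_{h_j}\big)-4\tau D=\frac18\sum_{j=1}^D(I_j-O_j)-\frac1{32}.$$

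Summing the constraints of $C$ shows that $\sum_j(I_j-O_j)\ge1-D\eta-O_D\ge1/2$. ∎

### 4.3 What a Subproblem Reveals

An objective $\varphi$ orders $\Omega$ totally: first by the value of $\varphi$, and then lexicographically. Write $p\preceq p'$ for this order. Every nonempty compact subset of $\Omega$ has a least element, which we call its *best point*.

Fix $\varphi$ and $w_{<j}$. For a link $(g,h)$, let $p(g,h)$ be the best point of $C^j$ when $w_j=(g,h)$. Call the link *open* if $O_j(p(g,h))>\eta/2$, and *closed* otherwise.

The next lemma rests on the fact that an objective function, unlike an asymmetric map, cannot have cyclic preferences.

**Lemma 5**

A uniformly random link is closed with probability at least $1/4$.

**Proof**

Let $(g,h)$ be open, and let $p=p(g,h)$. The input of $(g,h)$ at $p$ is at most $2y_g+y_h<2y_h-\eta/2$. The input of a link $(h,k)$ at $p$ is at least $2y_h-8\Lambda x_k$.

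Consequently, if $x_k(p)\le1/R$, then $p$ is also feasible for the link $(h,k)$, and so $p(h,k)\preceq p(g,h)$. By (16), at most $R$ labels $k$ have $x_k(p)>1/R$.

Now choose three distinct labels $g,h,k$ uniformly at random. Outside an event of probability at most $3R/(m-2)$, if $(g,h)$, $(h,k)$ and $(k,g)$ are all open, then

$$p(g,h)\preceq p(k,g)\preceq p(h,k)\preceq p(g,h).$$

The three points then coincide. Their common coordinates satisfy $y_h>2y_g$, $y_k>2y_h$ and $y_g>2y_k$, which is impossible for nonnegative numbers.

The expected number of open links among the three is therefore at most $2+3R/(m-2)$. Each of them is uniformly distributed, so a link is open with probability at most $2/3+R/(m-2)\le3/4$. ∎

### 4.4 Proof of Theorem 3

We answer each subproblem with the best point $p$ of $C$. The certificate is $C^i$, where $i\ge1$ is the least index for which $p$ is the best point of $C^i$.

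Fix the random choices of the method, and draw $w_1,\dots,w_D$ independently and uniformly. We compare the true run with a *simulated run*, which uncovers the links in order.

For each objective, the simulation uncovers new links until it finds one, say $w_j$, that is closed for that objective. It answers with the best point $p$ of $C^j$, and with the certificate $C^i$ for the least $i\ge1$ such that $p$ is the best point of $C^i$. This answer depends only on the uncovered links. The simulation stops in failure if it needs to uncover $w_D$.

By Lemma 5, each new link is closed with conditional probability at least $1/4$. The number of links needed for $N$ subproblems is thus dominated by a sum of $N$ geometric variables of mean $4$. By Markov's inequality, the simulation fails with probability at most $4N/D=1/4$.

Consider a simulated answer $p$ given at level $j$, so that $O_j(p)\le\eta/2$. Suppose that $x_{h_l}(p)\le1/R$ and $y_{h_l}(p)\le1/R$ for every $l>j$. Then $I_l(p)\ge-\eta/2$ and $O_l(p)\le\eta/2$ for every $l>j$, so $p\in C$. Since $C\subseteq C^j$, the point $p$ is the best point of $C$, and the simulated answer is the true answer.

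Given $w_{<l}$, the label $h_l$ is uniformly distributed. By (16), each of the two conditions at level $l$ fails with probability at most $R/m$. The probability that any of them fails, over all answers and levels, is at most $2NDR/m\le1/12$.

If the simulation succeeds, its output $\hat x$ depends only on $w_{<D}$. By (16), the probability that $\hat x\in\Omega$ and $y_{h_D}(\hat x)>1/4$ is at most $4/m\le1/24$.

Thus, with probability at least $5/8$, the true output either lies outside $C$ or has $O_D(\hat x)\le1/4$. In the second case $G(\hat x)\ge1/32$, by Lemma 4. Averaging over the random choices of the method, we find one fixed path $w$ for which this happens with probability at least $5/8$.

Finally, translate $\Omega$ and all the sets $C^j$ by $\delta(e_1+e_2)$ in every block, for a small $\delta>0$. The argument about the method is unaffected. The translated sets lie in the open orthant, where $f$ is analytic and $\rho$-near-symmetric with positive definite Jacobian. Since $f$ is uniformly continuous on bounded subsets of the product of the closed cones, the two bounds of Lemma 4 become $11\Lambda$ and $1/36$ when $\delta$ is small enough. As $\Lambda=(2048N)^\beta$ and $36\cdot11<400$, this proves (a).

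For (b), identify the blocks $(\sigma,g)$ and $(\sigma',g)$ whenever $\sigma$ and $\sigma'$ have the same length. Inequalities (16) remain valid. The only change in the proof is that (17) now gives $B\le10D\Lambda$. The dimension is $2mD$, which is polynomially bounded in $N$. So is the condition number, by (13) and the bounds $\tau\le t\le1/\xi$. ∎

## 5. Conclusion

A pointwise bound on the asymmetry of the Jacobian is enough for successive convex optimization to converge globally, with a bound independent of the dimension and of the smoothness of the map. This holds for every finite $\rho$, and not only for $\rho<1$. Some such restriction is necessary: at $\varepsilon=1/800$, Theorem 3 requires $2^{\rho-1/2}/2048$ subproblems, so no bound of this kind exists for all monotone maps.

Near-symmetry does not by itself give a linear rate. The constant $\rho$, which is a local contraction factor in the theorem of Hammond and Magnanti, appears globally in the exponent of a polynomial lower bound. A bound on the degree of a polynomial map restores the linear rate.

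We have not determined the true order of growth for general maps, and our upper and lower bounds are far apart. In particular, we do not know whether a number of subproblems polynomial in $1/\varepsilon$ suffices for each fixed $\rho$.
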